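# On the Stability of Iterative Retraining of Singular Generative Models at Any Proportion of Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are increasingly trained on data that earlier models produced. Known stability guarantees for this loop in nonlinear likelihood models assume a nondegenerate Hessian, which deep networks do not have. We remove that assumption, together with any restriction on the proportion of synthetic data. Consider a real-analytic model with bounded weights on a compact sample space, such as a transformer language model. Retrain it repeatedly on $n$ fixed real samples and $\lambda n$ of its own samples. We prove that, from any initialization, its population loss does not rise by more than a prescribed tolerance during $(1+\lambda)e^{cn}$ generations, with high probability, where $c$ does not depend on $\lambda$. Near the data distribution, the squared Hellinger error is of order $1/n$ plus the squared approximation error, again uniformly in $\lambda$. Two counterexamples delimit these results. The weights are unstable at every $\lambda$ even for a two-layer network, and uniform stability fails if analyticity is weakened to infinite differentiability.

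## 1 Introduction

Text and images produced by generative models now enter the corpora on which their successors are trained. A model trained repeatedly on nothing but its own output degrades, a phenomenon known as model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). The simplest defence is to keep the original real data in every training set.

Bertrand et al. (2024) formalized this defence for maximum likelihood. They proved that the parameters are locally stable when the initial model is good and the synthetic-to-real ratio $\lambda$ is below a threshold of at most $1/2$. Ferbach et al. (2024) allowed larger ratios in the limit of infinite samples. Both analyses linearize the retraining map at a maximizer with a negative definite Hessian.

Deep networks have no such maximizer. Shifting all output logits, or rescaling queries against keys, leaves the distribution unchanged. Removing these symmetries does not solve the problem, because the set of representable distributions is itself singular, for instance where a unit is switched off or two units coincide (Watanabe, 2009). At such points the retraining map need not be differentiable, and the bias of maximum likelihood can be as large as its noise. A bias that is repeated in every generation could overwhelm a small share of real data. This leads to our question:

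> *Can a fixed real dataset stabilize a deep network, and how much synthetic data can it withstand?*

**Our Contributions.** We show that it can, and that the number of real samples required does not depend on the amount of synthetic data. The proofs work in the space of distributions. There we construct a Lyapunov function on which the bias caused by singularities has no first-order effect.

- We prove global finite-sample stability for analytic models, uniformly in $\lambda$. No condition is placed on the Hessian, the initialization or the approximation error (Theorem 2).
- Near the data distribution, we obtain a contraction factor arbitrarily close to $\lambda/(1+\lambda)$ and a squared statistical error $O(1/n)$, uniformly in $\lambda$ (Theorems 1 and 3). If the real data are discarded, squared errors accumulate at most additively (Theorem 4).
- We show that the conclusions fail for the weights (Proposition 1) and for models that are only $C^\infty$ (Proposition 2).

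## 2 Iterative Retraining of Singular Generative Models

> **Algorithm 1: Iterative retraining**
>
> **Input:** a set $\mathcal D_{\rm real}$ of $n$ i.i.d. samples from $p_{\rm data}$, and an initialization $\theta_0$, which may depend on them.
>
> **For** $t=0,1,\dots$:
> 1. Draw a set $\mathcal D_t$ of $m_t=\lambda_t n\ge1$ i.i.d. samples from $p_{\theta_t}$.
> 2. Obtain $\theta_{t+1}$ by training on $\mathcal H_t(\theta)=\sum_{x\in\mathcal D_{\rm real}}\log p_\theta(x)+\sum_{x\in\mathcal D_t}\log p_\theta(x)$.

**Notation and convention.** The schedule $\lambda_0\le\lambda_1\le\cdots$ is deterministic and may grow arbitrarily fast. Bertrand et al. take it constant. The share of real data and its running total are
$$h_t=\frac1{1+\lambda_t},\qquad S_T=\sum_{t<T}h_t .$$
Densities are taken with respect to a probability measure $\mu$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mu)$. We write
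$$p_t=p_{\theta_t},\qquad \ell_\theta=\log p_\theta,\qquad d(p,q)=\|\sqrt p-\sqrt q\|,\qquad \mathcal L(p)=\mathrm{KL}(p_{\rm data}\|p).$$
Positive constants $c,C$ may change from line to line. They never depend on $n$, the generation, the schedule or the training rule.

### 2.1 Preliminaries

> **Assumption 1 (Analytic model).** The sample space $\mathcal X$ is a compact metric space, $\mu$ has full support, and $p_{\rm data}$ is bounded. The parameter set $\Theta\subset\mathbb R^D$ is compact and subanalytic, for example a box or a ball. For some open $\Omega\subset\mathbb C^D$ containing $\Theta$, the function $\ell_\theta(x)$ extends continuously to $\Omega\times\mathcal X$, is holomorphic in $\theta$, and is real for real $\theta$.

If $\mathcal X$ is finite, as for token sequences of bounded length or quantized images, the last condition says that each log-probability is analytic in the weights. This covers autoregressive softmax networks of any width and depth built from attention, GELU, SiLU, tanh and layer normalization with its usual positive offset. If $\mathcal X$ is a compact subset of Euclidean space, joint analyticity in $(\theta,x)$ suffices.

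> **Assumption 2 (Training).** The update is measurable and satisfies:
>
> (i) $\mathcal H_t(\theta_{t+1})\ge\mathcal H_t(\theta_t)$;
>
> (ii) $\theta_{t+1}$ is a local maximizer of $\mathcal H_t$ on $\Theta$, or an interior critical point.

Every global maximizer qualifies. So does any ascent method started at $\theta_t$ that converges to a point as in (ii). The choice among these points may be adversarial and may depend on the whole past.

ReLU networks on a finite $\mathcal X$ are also covered when the updates are local maximizers. Split $\Theta$ into its finitely many closed activation regions, and use their disjoint union as the parameter set. It satisfies Assumption 1, and a local maximizer on $\Theta$ is a local maximizer on every region that contains it.

### 2.2 Warm-up with a Two-Layer Network

Let $\mathcal X=\{\pm1\}$ and $p_{(u,v)}(x)\propto e^{uvx}$, with $\Theta=[-2,2]^2$. Let $p_{\rm data}$ be uniform, so that $\theta^\star=(1,0)$ represents it exactly. Use a constant $\lambda$ and the update rule of Bertrand et al., which selects the local maximizer closest to $\theta_t$.

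> **Proposition 1 (The weights are unstable).** Let $\tau$ be the first generation with $|\theta_t-\theta^\star|>1/2$. For every $n$, $\lambda$ and $\theta_0$,
> $$\mathbb E\,\tau\le C\,n\,(1+\lambda)^2/\lambda .$$

The proof is in Appendix A. With a nondegenerate Hessian, small $\lambda$ and exact optimization, Theorem 2 of Bertrand et al. keeps the weights near $\theta^\star$ for a time exponential in $n$. Here they leave in linear time, however small the fixed ratio is. For singular models, stability must therefore be measured on the distributions.

## 3 Stability of Iterative Retraining

Assumptions 1 and 2 are in force throughout this section. We begin with infinite samples and then treat Algorithm 1 itself.

### 3.1 Iterative Retraining without Statistical Error

Replace $\mathcal H_t(\theta)$ by $\mathbb E_{p_{\rm data}}\ell_\theta+\lambda\,\mathbb E_{p_t}\ell_\theta$. Assumption 2(i) then reads
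$$\mathcal L(p_{t+1})+\lambda\,\mathrm{KL}(p_t\|p_{t+1})\le\mathcal L(p_t).\tag{1}$$
This is the descent inequality of a Kullback proximal method (cf. Chrétien and Hero, 2000). It gives no rate by itself. Our first result shows that singularities do not slow the convergence.

> **Theorem 1 (Contraction at every ratio).** Suppose that $p_{\rm data}=p_{\theta^\star}$ for some $\theta^\star\in\Theta$, and let $\eta\in(0,1)$. There is $r>0$ such that, for every $\lambda>0$, if $d(p_0,p_{\rm data})\le r$ then
> $$d(p_t,p_{\rm data})\le2\Big(\frac{\lambda+\eta}{1+\lambda}\Big)^t d(p_0,p_{\rm data})\qquad\text{for all }t.$$

The proof is in Appendix F. The limiting factor $\lambda/(1+\lambda)$ cannot be improved, since it is exact for a Bernoulli model.

### 3.2 Iterative Retraining with Statistical Error

With finite samples, each generation adds an error of order $((1+\lambda)n)^{-1/2}$, and the loop remembers about $1+\lambda$ generations. The triangle inequality therefore gives a squared error of order $(1+\lambda)/n$, which is vacuous for $\lambda\ge n$. Our main result has no such loss.

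> **Theorem 2 (Global stability).** For every $\gamma>0$ there are $c,C>0$, depending only on the model, $p_{\rm data}$ and $\gamma$, such that for every $n$, $T$, schedule and initialization,
> $$\mathbb P\Big(\mathcal L(p_{t'})\ge\mathcal L(p_t)+\gamma\ \text{ for some }0\le t\le t'\le T\Big)\le C\,(1+S_T)\,e^{-cn}.$$

The proof is in Appendix E. For constant $\lambda$, no generation is worse than an earlier one by $\gamma$ during the first $(1+\lambda)e^{cn/2}$ generations, with high probability. If $\sum_t h_t<\infty$, the bound also applies to $T=\infty$.

The order of the exponent is optimal. In a Bernoulli model with uniform data and $\lambda=1$, all synthetic samples of a generation coincide with probability at least $e^{-Cn}$, and the next model then has a loss of constant order.

Near the data distribution we obtain the parametric rate.

> **Theorem 3 (Parametric error at every ratio).** Fix $\theta^\star\in\Theta$ and $\eta\in(0,1)$. Put $p^\star=p_{\theta^\star}$ and $\rho_t=(\lambda_t+\eta)/(1+\lambda_t)$. There are $r,c,C>0$, depending only on the model, $\theta^\star$ and $\eta$, such that if $\varepsilon:=d(p_{\rm data},p^\star)\le r$, then
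> $$\mathbb E\,d^2(p_T,p^\star)\le4\Big(\prod_{t<T}\rho_t^2\Big)\mathbb E\,d^2(p_0,p^\star)+C\Big(\varepsilon^2+\frac1n+S_Te^{-cn}\Big)+2\,\mathbb P\big(d(p_0,p^\star)>r\big).$$
> In particular, if $\theta_0$ maximizes the likelihood of the real data, then
> $$\mathbb E\,d^2(p_T,p_{\rm data})\le C\big(\varepsilon^2+1/n+S_Te^{-cn}\big).$$

Thus the usual error bound for training on real data survives up to a constant factor, for exponentially many generations and any amount of synthetic data. The same method quantifies what happens when the real data are dropped.

> **Theorem 4 (Fully synthetic retraining).** Suppose that $p_{\rm data}=p_{\theta^\star}$, that $\theta_0$ maximizes the likelihood of the real data, and that $\mathcal H_t$ contains only the synthetic term. There is $C$, depending only on the model and $\theta^\star$, such that for any deterministic sample sizes $m_t$,
> $$\mathbb E\,d^2(p_T,p_{\rm data})\le C\Big(\frac1n+\sum_{t<T}\frac1{m_t}\Big).$$

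Both theorems are proved in Appendix F. The last bound is the one obeyed by an unbiased sample mean. It holds although singular maximum likelihood can have bias of order $m^{-1/2}$, as it does for a $\pm1$ variable with mean $\theta^2$ at $\theta=0$.

**Idea of the proofs.** The set $\{\sqrt{p_\theta}\}$ splits into finitely many smooth strata. After training, the residual between the data and the model is orthogonal to the stratum on which the model lands. We construct a function $V$ that approximates the loss and whose gradient is both Lipschitz and tangent to every stratum. The residual then has no first-order effect on $V$, even when the model jumps between strata. The remaining bias is $O(h_t/n)$, while the real data exert a pull of order $h_t$. Their ratio does not involve $\lambda_t$.

## 4 Related Work

**Generative Models Trained on Synthetic Data.** The closest works are Bertrand et al. (2024), whose framework we use, and Ferbach et al. (2024). Both are local and assume a nondegenerate Hessian. The finite-sample theorem of the former also assumes a uniform estimation bound in parameter space.

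For accumulating data, Dey and Donoho (2024) treat exponential families. Barzilai and Shamir (2025) treat smooth models with positive definite Fisher information, and show that consistency of maximum likelihood alone does not prevent collapse. Xu, He and Cheng (2025) show that superlinear sample growth suffices in fully synthetic loops when the estimator's bias is negligible, and they require faster growth when it is large. Theorem 4 needs no condition on the bias.

Other analyses concern categorical models (Seddik et al., 2024), one-hidden-layer diffusion models (Fu et al., 2024), unconstrained population updates (Hardt, 2026), or perturbed dynamics on the simplex (Marchi et al., 2026). For exponential families, Jangjoo, Marsili and Roudi (2025) already observed that a very small share of real data can prevent collapse.

**Singular Models and Stratified Optimization.** Our use of resolution of singularities in Appendix B follows Watanabe (2009). Stratifications are a standard tool for subgradient methods (Davis et al., 2020), and Chzhen and Schechtman (2026) use Lipschitz stratifications to obtain rates. Drusvyatskiy and Larsson (2015) construct $C^1$ approximations whose gradients are tangent to a Whitney stratification. We borrow their stratum-by-stratum strategy. Our application needs a Lipschitz gradient, a descent inequality and a Hilbert space setting, so Appendix C proves the version we use. The exponential drift argument is in the style of Hajek (1982).

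## 5 A Smooth Model That Collapses

Uniformity in $\lambda$ does not follow from smoothness and compactness alone.

> **Proposition 2 (Smoothness is not enough).** There is a model on four outcomes, with $\Theta$ a rectangle and $\ell_\theta$ of class $C^\infty$, that contains $p_{\rm data}$ and has the following property. There are sample sizes $n_k\to\infty$, constant ratios $\lambda^{(k)}$, and training rules satisfying Assumption 2 such that, starting from $p_0=p_{\rm data}$,
> $$\mathbb P\Big(\max_{t\le\lambda^{(k)}}\mathcal L(p_t)\ge\tfrac1{32}\Big)\longrightarrow1 .$$

For an analytic model, Theorem 2 bounds this probability by $Ce^{-cn_k}$. The construction, in Appendix G, uses an adversarial choice among local maximizers.

## 6 Conclusion and Open Questions

A fixed real dataset stabilizes the distribution generated by an analytic likelihood model with bounded weights, even when the weights themselves drift. The guarantee depends on the number of real samples and does not deteriorate as their share of the training set tends to zero.

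Several questions remain. Our constants are not explicit, so the theorems concern a fixed architecture with sufficiently many real samples. We have no polynomial rate in $n$ for strongly misspecified models. Unbounded weights, unbounded sample spaces, early stopping and the surrogate losses of diffusion models are not covered. We also do not know whether Proposition 2 holds for global maximizers.

## Appendix A. Proof of Proposition 1

Let $B$ be the closed ball of radius $1/2$ around $\theta^\star$. On $B$, the imbalance $I=u^2-v^2$ lies in $[1/8,9/4]$. Let $\bar x_t$ be the mean of the pooled training set, and put $m=\lambda n$.

Suppose that $\theta_t$ and $\theta_{t+1}=(u',v')$ both lie in $B$. Stationarity gives $\tanh(u'v')=\bar x_t$, and every point of $\Theta$ with $uv=u'v'$ is a maximizer. Since $\theta_{t+1}$ is the closest one, $\theta_t=\theta_{t+1}-\kappa(v',u')$ for some $\kappa\in\mathbb R$. Hence $I_t=(1-\kappa^2)I_{t+1}$, and
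$$I_{t+1}-I_t=\kappa^2I_{t+1}\ge c|\theta_{t+1}-\theta_t|^2\ge c\,(\bar x_t-\tanh(u_tv_t))^2 .$$
Summing, and bounding the term $t=\tau-1$ by $4$, gives $\sum_{t<\tau}(\bar x_t-\tanh(u_tv_t))^2\le C$.

On $\{t<\tau\}$, the conditional mean of the $t$-th term is at least the conditional variance of $\bar x_t$, which is at least $cm/(n+m)^2$. Therefore $\mathbb E\tau\le C(n+m)^2/m$. ∎

## Appendix B. Analytic Families

Put $s_\theta=\sqrt{p_\theta}$ and $M=\{s_\theta:\theta\in\Theta\}\subset L^2(\mu)$. Capital letters such as $P_t$ denote the laws of the corresponding densities, and $\nu f=\int f\,d\nu$. The model densities are bounded above and away from zero, so
$$\|\ell_\theta-\ell_{\theta'}\|\le C\|s_\theta-s_{\theta'}\|,\qquad \|s_\theta-s_{\theta'}\|^2\le\mathrm{KL}(p_\theta\|p_{\theta'})\le C\|s_\theta-s_{\theta'}\|^2.\tag{2}$$
Define the cone
$$\mathcal F=\{\alpha(\ell_\theta-\ell_{\theta'})+a\cdot\nabla\ell_\theta+a'\cdot\nabla\ell_{\theta'}:\ \theta,\theta'\in\Theta,\ \alpha\in\mathbb R,\ a,a'\in\mathbb R^D\},$$
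and define $\mathcal C$ in the same way with $s$ in place of $\ell$. For a signed measure $\nu$, let
$$\|\nu\|_*=\sup\{|\nu f|:f\in\mathcal F,\ \|f\|\le1\}.$$

**Lemma 1.**

*i)* $\|f\|_\infty\le C\|f\|$ for $f\in\mathcal F$. In particular, $\|P-Q\|_*\le C\,d(p,q)$ for all densities $p,q$.

*ii)* There is a finite-rank orthogonal projection $\pi$ with $\|f\|\le2\|\pi f\|$ for all $f\in\mathcal C$.

*iii)* If $\hat Q$ is the empirical measure of $m$ i.i.d. samples from any law $Q$, then $\mathbb E\exp(cm\|\hat Q-Q\|_*^2)\le2$.

*Proof.* By Cauchy's formula, $\ell_\theta$ and $s_\theta$ are analytic as maps into $C(\mathcal X)$. Restricting $(\alpha,a,a')$ to the unit sphere, each cone consists of the multiples of $\Phi(z)$, where $z$ ranges over a compact set and $\Phi$ is an analytic $C(\mathcal X)$-valued map defined near it.

We use Hironaka's theorem in the following form (Bierstone and Milman, 1988, §4). A nonzero real-analytic function on a connected open set becomes, after composition with a proper surjective analytic map $g$ from a manifold, locally a monomial times a nonvanishing function.

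Apply this to $\|\Phi\|^2$ on each component where it is not identically zero. The exponents are even by nonnegativity. Thus, in local coordinates, $\|\Phi(g(u))\|=|u^k|\,b(u)$ with $b$ positive and continuous.

For each $\varphi\in L^2$, the analytic function $\langle\Phi\circ g,\varphi\rangle$ is $O(|u^k|)$ and hence divisible by $u^k$. So the Taylor coefficients of $\Phi\circ g$ at indices not dominating $k$ vanish in $L^2$. They vanish in $C(\mathcal X)$ too, because $\mu$ has full support. Consequently $\Phi\circ g=u^k\Psi(u)$, where $\Psi$ is analytic into $C(\mathcal X)$ and $\|\Psi\|=b>0$.

By properness and compactness, the elements of $L^2$-norm one in either cone lie in finitely many families $\pm\Psi(u)/\|\Psi(u)\|$, with $u$ in a closed cube. They are therefore uniformly bounded and have polynomial covering numbers in the supremum norm.

This proves i). For ii), project onto the span of a finite $\frac12$-net. Dudley's entropy bound gives $\mathbb E\|\hat Q-Q\|_*\le C/\sqrt m$, and the bounded differences inequality then gives iii). ∎

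## Appendix C. Lyapunov Functions with Tangent Gradient

### C.1 Stratifying the model

Fix a point $s^\star=s_{\theta^\star}$ of $M$. By Lemma 1 ii), $\pi$ is bi-Lipschitz from $M$ onto $N=\pi M$, a compact subanalytic subset of a Euclidean space. We use the following published facts.

**(F1)** There are finite partitions of $\Theta$ and $N$ into subanalytic $C^2$ manifolds such that $\theta\mapsto\pi s_\theta$ maps each piece of $\Theta$ submersively onto a piece of $N$ (van den Dries and Miller, 1996, §4).

**(F2)** The set $N$ has a finite subanalytic Lipschitz stratification, in Mostowski's sense, refining any given finite subanalytic partition. The union $N_j$ of its strata of dimension at most $j$ is closed. If $W$ is compact and $N_{j-1}\subset W\subset N_j$, every Lipschitz vector field on $W$ that is tangent to the strata extends to such a field on $N$. The sum of the supremum norm and the Lipschitz constant grows by at most a fixed factor (Parusiński, 1988, Proposition 1.5; Parusiński, 1994; Nguyen and Valette, 2016).

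**(F3)** A bounded subanalytic set has a finite partition into quasi-convex pieces: any two points of a piece are joined within it by an arc of length at most a constant times their distance (Kurdyka, 1992).

**(F4)** Let $S$ be a bounded subanalytic $C^1$ manifold. A $C^1$ function on $S$ with bounded subanalytic graph has finitely many critical values. Also, $\operatorname{dist}(z-z_0,T_zS)=o(|z-z_0|)$ as $z\in S$ tends to any point $z_0$. These are standard consequences of stratification and curve selection (van den Dries and Miller, 1996).

**(F5)** Call a pair $(V,\nabla V)$ on a subset of a Hilbert space *$C^{1,1}$* if $\nabla V$ is Lipschitz and
$$|V(s')-V(s)-\langle\nabla V(s),s'-s\rangle|\le C\|s'-s\|^2 .$$
Every such pair extends to a function with Lipschitz gradient on the whole space (Wells, 1973; Azagra, Le Gruyer and Mudarra, 2018).

Choose the stratification in (F2) so that it refines (F1) and has $\{\pi s^\star\}$ as a stratum. Let $M_j\subset M$ be the preimage of $N_j$. Suppose that $s=s_\theta$, that $\theta$ lies in the piece $R$, and that $\pi s$ lies in the stratum $S$. Define
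$$T_s=\{v=a\cdot\nabla s_\theta:\ a\in T_\theta R,\ \pi v\in T_{\pi s}S\}.$$
By (F1) and Lemma 1 ii), $\pi$ maps $T_s$ isomorphically onto $T_{\pi s}S$. The space $T_s$ does not depend on the choice of $\theta$: two lifts of one vector differ by an element of $\mathcal C\cap\ker\pi=\{0\}$.

Let $\Pi_s$ be the orthogonal projection onto $T_s$. Call a field $v$ *tangent* if $v(s)\in T_s$ wherever it is defined.

**Lemma 2.**

*i)* If $s=s_\theta$ and $v\in T_s$, then $w=v/s$ has the form $a\cdot\nabla\ell_\theta$ and satisfies $P_\theta w=0$. If $\theta$ satisfies Assumption 2(ii) for the objective $\nu\ell_\theta$, then also $\nu w=0$.

*ii)* The extension property in (F2) holds for tangent fields on $M$.

*iii)* For $j\ge1$ and $s,s'\in M_j\setminus M_{j-1}$,
$$\|\Pi_s-\Pi_{s'}\|\le C\|s-s'\|/\operatorname{dist}(s,M_{j-1}).$$

*iv)* For every continuous field $b$ on $M$, the function $\|\Pi_sb(s)\|$ is lower semicontinuous.

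*v)* Each $M_j\setminus M_{j-1}$ has a finite partition into quasi-convex pieces. The connecting arcs $\Gamma$ can be taken Lipschitz, with $\Gamma'\in T_\Gamma$ almost everywhere.

*vi)* $\operatorname{dist}(s-s^\star,T_s)=o(\|s-s^\star\|)$ as $s\to s^\star$.

*Proof.* i) If $v=a\cdot\nabla s_\theta$, then $w=\frac12a\cdot\nabla\ell_\theta$. Differentiate the identity $\int p_\theta\,d\mu=1$ and the objective $\nu\ell_\theta$ along a curve in $R$ through $\theta$ with velocity $a$.

ii) Project the field, extend it, and lift it. Differences of tangent vectors at any two points belong to $\mathcal C$, so lifting loses at most a factor of $2$.

iii) Let $v\in T_s$ be a unit vector and put $\delta=\operatorname{dist}(s,M_{j-1})$. The field equal to $0$ on $M_{j-1}$ and to $\delta v$ at $s$ is $1$-Lipschitz and bounded by $2$. Extending it shows that $\operatorname{dist}(v,T_{s'})\le C\|s-s'\|/\delta$. For subspaces of equal finite dimension, $\|\Pi_s-\Pi_{s'}\|=\|(I-\Pi_{s'})\Pi_s\|$.

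iv) The same construction extends any unit vector of $T_s$ to a continuous tangent field $u$. Near $s$ we have $\|\Pi b\|\ge\langle u,b\rangle/\|u\|$. Choose the unit vector that gives equality at $s$. If $T_s=\{0\}$, there is nothing to prove.

v) Apply (F3) to each stratum, parametrize the arcs by length, and lift them. At a time where $\pi\Gamma$ is differentiable, let $v\in T_{\Gamma(t)}$ lift its derivative. Then $(\Gamma(t+\epsilon)-\Gamma(t))/\epsilon-v$ lies in $\mathcal C$, and its projection tends to zero. Hence $\Gamma'(t)=v$.

vi) For $v\in T_s$ we have $s-s^\star-v\in\mathcal C$. Combine (F4) with Lemma 1 ii). ∎

### C.2 The construction

**Lemma 3.** *Let $U$ be $C^{1,1}$ on $M$. Either let $\omega\equiv1$, or assume $\nabla U(s^\star)=0$ and let $\omega(s)=\|s-s^\star\|$. Let $\varphi$ be a continuous function on $M$ with $\|\Pi\nabla U\|^2\ge\varphi\,\omega^2$. For every $\epsilon>0$ there is a $C^{1,1}$ function $V$ on $M$ with tangent gradient such that*
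$$|V-U|\le\epsilon\,\omega^2,\qquad\langle\nabla V,\nabla U\rangle\ge(\varphi-\epsilon)\,\omega^2 .$$

*Proof.* Order the pieces from Lemma 2 v) by increasing dimension, beginning with $\{s^\star\}$. Start from $V=U$ and correct $V$ on one piece at a time. In the weighted case, the first piece needs no correction.

Let $A\subset M_j\setminus M_{j-1}$ be the next piece, and let $W\supset M_{j-1}$ be the union of the earlier ones. Suppose that $\nabla V$ is tangent on $W$ and that, for some continuous $\psi$,
$$\langle\Pi\nabla V,\nabla U\rangle\ge\psi\,\omega^2\quad\text{on }M.\tag{3}$$
This holds initially with $\psi=\varphi$. For small $r>0$ we construct a $C^{1,1}$ function $V^+$ with three properties:

- its gradient is tangent on $W\cup A$;
- $|V^+-V|\le o(1)\,\omega^2$;
- it satisfies (3) with $\psi-o(1)$ in place of $\psi$.

Here $o(1)$ tends to zero with $r$, uniformly on $M$. Since there are finitely many pieces, this proves the lemma. Below, $K$ denotes constants that may depend on $V$ and $A$ but not on $r$.

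*Step 1: the normal part of $\nabla V$ is a gradient.* Put $G=(I-\Pi)\nabla V$ on $W\cup A$. We claim that the pair $(0,G)$ is $C^{1,1}$ there. For $j=0$ the set is finite, so assume $j\ge1$.

By Lemma 2 iii), $\nabla V$ is also tangent on the closure of $W$. Extend this restriction to a Lipschitz tangent field $v$ on $M$, and put $e=\nabla V-v$. Then $e$ is Lipschitz, $G=(I-\Pi)e$, and
$$\|e(s)\|\le K\operatorname{dist}(s,W)\le K\operatorname{dist}(s,M_{j-1}).$$
Since $G=0$ on $W$, this proves the claim for pairs with at least one point in $W$. For $s,s'\in A$, Lemma 2 iii) gives
$$\|G(s)-G(s')\|\le\|e(s)-e(s')\|+\|\Pi_s-\Pi_{s'}\|\,\|e(s)\|\le K\|s-s'\|.$$
Join $s$ to $s'$ by an arc $\Gamma$ as in Lemma 2 v). Since $G(\Gamma)\perp\Gamma'$,
$$|\langle G(s),s'-s\rangle|=\Big|\int\langle G(s)-G(\Gamma),\Gamma'\rangle\Big|\le K\|s-s'\|^2 .$$
The claim follows. By (F5), there is a function $g$ on $L^2$ with Lipschitz gradient such that $g=0$ and $\nabla g=G$ on $W\cup A$.

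*Step 2: estimates near $A$.* The field $\nabla V-\nabla g$ is tangent on $W\cup A$, and hence on its closure. Extend this restriction to a Lipschitz tangent field $u$ on $M$. The fields $\nabla U$, $\nabla V$, $\nabla g$ and $u$ are Lipschitz and are bounded by $K\omega$ on $M$.

On $A$ we have $u=\Pi\nabla V$. By (3) and continuity, $\langle u,\nabla U\rangle\ge\psi\omega^2$ on the closure of $A$.

Put $\delta(s)=\operatorname{dist}(s,A)$. Wherever $\delta\le Cr\omega$, comparison with a nearest point of that closure gives
$$|g|\le K\delta\omega,\qquad\|\nabla V-\nabla g-u\|\le K\delta,\qquad\langle u,\nabla U\rangle\ge(\psi-o(1))\,\omega^2.\tag{4}$$
The last estimate uses the uniform continuity of $\psi$.

*Step 3: a logarithmic cutoff.* In the range of $\pi$, let $\tilde\delta$ be the regularized distance to the closure of $\pi A$ (Stein, 1970, Chapter VI, §2). It is comparable to the distance, is smooth where positive, and has $i$-th derivatives of size $O(\tilde\delta^{1-i})$. Let $\tilde\omega(z)$ be $1$ or $|z-\pi s^\star|$, according to the case.

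Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $\{\tilde\omega>0\}$, set
$$\chi=\zeta\big(r\log(r\tilde\omega/\tilde\delta)\big),$$
with $\chi=1$ where $\tilde\delta=0$. This function is smooth. It varies only where $re^{-1/r}\tilde\omega\le\tilde\delta\le r\tilde\omega$, so its $i$-th derivatives are $O_r(\tilde\omega^{-i})$.

Compose $\chi$ with $\pi$. At points of $M$ where $\chi>0$, we have
$$\delta\le Cr\omega,\qquad\delta\,\|\nabla\chi\|\le Cr.\tag{5}$$

Put $V^+=V-\chi g$. In the unweighted case this is clearly $C^{1,1}$ on $M$. In the weighted case, give $\chi g$ zero value and zero gradient at $s^\star$. On all of $L^2$ we have $|g|\le K\omega^2$ and $\|\nabla g\|\le K\omega$. Consider two points $s,s'\in M$.

- If $\|s-s'\|\le\omega(s)/4$, then $\tilde\omega\circ\pi\ge\omega(s)/4$ along the segment joining them. The product rule bounds the Lipschitz constant of $\nabla(\chi g)$ on that segment by $O_r(1)$.
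- Otherwise $\omega(s),\omega(s')\le5\|s-s'\|$. The bounds $\chi g=O(\omega^2)$ and $\nabla(\chi g)=O_r(\omega)$ on $M$ then suffice.

So $V^+$ is $C^{1,1}$ on $M$ in both cases.

*Step 4: verification.* The gradient of $V^+$ equals $\nabla V$ on $W$ and $u$ on $A$, so it is tangent on $W\cup A$. Where $\chi=0$ we also have $\nabla\chi=0$, and nothing changes. Elsewhere, (4) and (5) give $|V^+-V|\le Kr\omega^2$ and
$$\nabla V^+=(1-\chi)\nabla V+\chi(\nabla V-\nabla g)-g\nabla\chi=(1-\chi)\nabla V+\chi u+O(Kr\omega).$$
Apply $\Pi$, which fixes $u$, and take the inner product with $\nabla U$. By (3) and (4), the result is at least $(\psi-o(1))\,\omega^2$. ∎

## Appendix D. One Retraining Step

**Lemma 4.** *Let $\nu$ be a probability measure. Suppose that the step $\theta\to\theta'$ satisfies Assumption 2 for the objective $\nu\ell_\theta$. Write $s,P$ and $s',P'$ for the two models.*

*i)* $\|s'-s\|\le C\|\nu-P\|_*$. This uses only Assumption 2(i).

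*ii)* If $V$ is $C^{1,1}$ on $M$ with tangent gradient and $w=\nabla V(s)/s$, then
$$\big|V(s')-V(s)-\tfrac12(\nu-P)w\big|\le C\|\nu-P\|_*^2,$$
where $C$ depends on $V$.

*Proof.* Put $\Delta=\|s'-s\|$. Since $\nu(\ell_{\theta'}-\ell_\theta)\ge0$, (2) gives
$$\Delta^2\le\mathrm{KL}(p_\theta\|p_{\theta'})\le(\nu-P)(\ell_{\theta'}-\ell_\theta)\le C\Delta\|\nu-P\|_* ,$$
which is i).

Let $w'=\nabla V(s')/s'$. By Lemma 2 i), the functions $w$, $w'$ and $w'-w$ belong to $\mathcal F$. They are bounded by Lemma 1 i). The identity
$$w'-w=\frac{\nabla V(s')-\nabla V(s)}{s'}+w\,\frac{s-s'}{s'}$$
shows that $\|w'-w\|\le C\Delta$. Next,
$$(P'-P)w'=2\langle\nabla V(s'),s'-s\rangle-\int w'(s'-s)^2d\mu=2\big(V(s')-V(s)\big)+O(\Delta^2).$$
By Lemma 2 i), $P'w'=0=\nu w'$. Hence
$$(P'-P)w'=(\nu-P)w'=(\nu-P)w+O(\Delta\|\nu-P\|_*).$$
Combine the last two displays with i). ∎

From now on, $s_t=\sqrt{p_t}$, and $\hat P$ is the empirical measure of the real data. The pooled empirical measure in generation $t$ is
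$$\nu_t=h_t\hat P+(1-h_t)P_t+Z_t,\qquad Z_t=\frac1{n+m_t}\sum_{x\in\mathcal D_t}(\delta_x-P_t).$$
Put $\xi_t=\|Z_t\|_*$. Let $\mathbb E_t$ denote expectation given the real data and the history up to $\theta_t$. We have $m_t/(n+m_t)^2\le h_t/n$. Lemma 1 iii) and Hoeffding's lemma therefore give, for bounded $f$,
$$\mathbb E_tZ_tf=0,\qquad\mathbb E_te^{cn\xi_t^2/h_t}\le2,\qquad\mathbb E_te^{Z_tf}\le e^{C\|f\|_\infty^2h_t/n}.\tag{6}$$

## Appendix E. Proof of Theorem 2

Say that a sequence *crosses* a compact interval if it is at or below the left endpoint at some time, and at or above the right endpoint later.

**Lemma 5.** *Let $q$ be a bounded density, put $U(s)=\mathrm{KL}(q\|s^2)$, and let $I$ be a compact interval of positive length. There are $\varepsilon_0,c,C>0$ such that the following holds. Given any real dataset with $\|\hat P-Q\|_*\le\varepsilon_0$, the sequence $U(s_t)$ crosses $I$ by time $T$ with probability at most $C(1+S_T)e^{-cn}$.*

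*Proof.* The function $U$ is $C^{1,1}$ on $M$, with $\nabla U(s)=-2q/s$. Thus
$$\langle\nabla U(s),sw\rangle=-2Qw.\tag{7}$$
Viewed as a function on $N$, it has a compact subanalytic graph, namely the image of $\Theta$ under $\theta\mapsto(\pi s_\theta,U(s_\theta))$. By (F1) it is $C^1$ on each stratum, with derivative $\langle\nabla U,v\rangle$ in the direction $\pi v$. By (F4), $U$ takes finitely many values on the set where $\Pi\nabla U=0$.

Shrink $I$ to an interval $[a,a+8b]$, with $b>0$, that avoids these values. By Lemma 2 iv) and compactness, there is $\kappa>0$ with
$$\|\Pi\nabla U\|^2\ge2\kappa\quad\text{on }\{U\in I\}.\tag{8}$$
Apply Lemma 3 with $\omega\equiv1$. Take $\varphi$ with values in $[0,2\kappa]$, equal to $2\kappa$ where $U\in[a+b,a+7b]$ and to zero where $U\notin I$. We obtain $V$ with tangent gradient and $|V-U|\le b$, such that
$$\langle\nabla V,\nabla U\rangle\ge\kappa\quad\text{on the band }\{a+2b\le V\le a+6b\}.$$
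We split time according to a small constant $\bar h$, chosen below. Since $h_t$ is nonincreasing, the steps with $h_t>\bar h$ precede those with $h_t\le\bar h$.

*Steps with $h_t\le\bar h$.* Write $V_t=V(s_t)$ and $w_t=\nabla V(s_t)/s_t$. Since $P_tw_t=0$, Lemma 4 gives
$$V_{t+1}-V_t\le\tfrac12h_t\hat Pw_t+\tfrac12Z_tw_t+C(h_t^2+\xi_t^2).$$
For small $\beta>0$, (6) and the Cauchy–Schwarz and Jensen inequalities yield
$$\mathbb E_te^{\beta n(V_{t+1}-V_t)}\le\exp\Big(\beta nh_t\big[\tfrac12\hat Pw_t+C(h_t+\beta+1/n)\big]\Big).$$
On the band, (7) gives $\frac12\hat Pw_t\le-\kappa/4+C\varepsilon_0\le-\kappa/8$ for small $\varepsilon_0$. Choose $\beta$ and $\bar h$ small. We may assume that $n$ is large, by enlarging the constant in the lemma. The conditional expectation above is then at most $1$ on the band, and at most $e^{C_1\beta nh_t}$ everywhere. Decrease $\bar h$ so that $C_1\bar h\le b$.

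Put $Y_t=e^{\beta n(V_t-a-6b)}$. Its conditional drift is nonpositive on the band. Below the band, the drift is at most
$$e^{-4b\beta n}\big(e^{C_1\beta nh_t}-1\big)\le Ch_te^{-2b\beta n}.$$
Start at the first time in this phase with $V_t\le a+2b$. Stop at the next time with $V_t\ge a+6b$, or at $T$. By optional stopping, the upper level is reached with probability at most
$$e^{-4b\beta n}+CS_Te^{-2b\beta n}.$$
Every crossing of $I$ within this phase causes that event.

*Steps with $h_t>\bar h$.* There are at most $S_T/\bar h$ such steps before time $T$. By (6), outside an event of probability $CS_Te^{-cn}$, all of them have $\xi_t\le\varepsilon_0$. In that case
$$\nu_t=h_tQ+(1-h_t)P_t+E_t,\qquad\|E_t\|_*\le2\varepsilon_0 .$$
We claim that, for small $\varepsilon_0$, no such step has $U(s_t)\le a<U(s_{t+1})$. Suppose that one does, and put $\Delta=\|s_{t+1}-s_t\|$. Assumption 2(i) and (2) give
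$$h_t\big(U(s_{t+1})-U(s_t)\big)+(1-h_t)\Delta^2\le C\varepsilon_0\Delta .$$
Hence $(1-h_t)\Delta\le C\varepsilon_0$ and $U(s_{t+1})\le a+C\varepsilon_0/\bar h$. In particular, $U(s_{t+1})\in I$.

Let $v=\Pi\nabla U(s_{t+1})$ and $w=v/s_{t+1}$. By Lemma 2 i) and (7),
$$0=\nu_tw=-\tfrac12h_t\|v\|^2+(1-h_t)(P_t-P_{t+1})w+E_tw .$$
The last two terms are $O(\varepsilon_0\|v\|)$, so $\|v\|\le C\varepsilon_0/\bar h$. This contradicts (8) when $\varepsilon_0$ is small.

Thus, if $U(s_t)\le a$ at some time in this first phase, the same is true when the second phase begins. Any crossing therefore produces a crossing within the second phase, whose probability we have bounded. ∎

*Proof of Theorem 2.* Take $q=p_{\rm data}$. Since $\mathcal L$ is bounded on the model, an increase by $\gamma$ crosses one of finitely many intervals $[k\gamma/2,(k+1)\gamma/2]$. Apply Lemma 5 to each of them. By Lemma 1 iii), its hypothesis fails with probability at most $2e^{-cn}$. ∎

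## Appendix F. Proofs of Theorems 1, 3 and 4

Put $y_t=s_t-s^\star$ and $\hat\varepsilon=\|\hat P-P^\star\|_*$. Note that $\rho_t=1-(1-\eta)h_t$.

**Lemma 6.** *There are $r_1,\bar h,C>0$ and a $C^{1,1}$ function $V$ with tangent gradient, satisfying $0.3\|s-s^\star\|^2\le V(s)\le0.7\|s-s^\star\|^2$ on $M$, such that the following hold.*

*i)* If $h_t\le\bar h$ and $\|y_t\|\le r_1$, then, with $V_t=V(s_t)$ and $w_t=\nabla V(s_t)/s_t$,
$$V_{t+1}\le\rho_t^2V_t+\tfrac12Z_tw_t+C(h_t\hat\varepsilon^2+\xi_t^2).$$

*ii)* If $h_t>\bar h$ and $\|y_t\|,\|y_{t+1}\|\le r_1$, then
$$\|y_{t+1}\|^2\le\rho_t^2\|y_t\|^2+C(h_t\hat\varepsilon^2+\xi_t^2).$$

*Proof.* We drop the index $t$ and use primes for time $t+1$.

i) Let $\eta'=\eta/5$ and $U(s)=\frac12\|s-s^\star\|^2$. By Lemma 2 vi), the weighted case of Lemma 3 applies with a function $\varphi$ equal to $1-\eta'$ near $s^\star$. We obtain $V$ with $|V-U|\le\eta'\|y\|^2$ on $M$ and
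$$\langle\nabla V,y\rangle\ge(1-2\eta')\|y\|^2$$
near $s^\star$. Tangency forces $\nabla V(s^\star)=0$, so $\|w\|_\infty\le C\|y\|$.

We have $(P-P^\star)w=2\langle\nabla V,y\rangle-\int wy^2d\mu$. It follows that
$$\tfrac12(\hat P-P)w\le-(1-2\eta')\|y\|^2+C\|y\|^3+C\hat\varepsilon\|y\|.$$
Also $\|\nu-P\|_*^2\le C(h^2\|y\|^2+h^2\hat\varepsilon^2+\xi^2)$. For small $r_1$ and $\bar h$, Lemma 4 and Young's inequality give
$$V'\le V-h(1-3\eta')\|y\|^2+\tfrac12Zw+C(h\hat\varepsilon^2+\xi^2).$$
Finally, $(1-3\eta')\|y\|^2\ge2(1-\eta)V$ and $1-2(1-\eta)h\le\rho^2$.

ii) Let $v=\Pi_{s'}y'$ and $w'=v/s'$. Since $P'w'=\nu w'=0$,
$$(P'-P^\star)w'=(1-h)(P-P^\star)w'+O\big((\hat\varepsilon+\xi)\|v\|\big).$$
Expanding the squares gives
$$(P'-P^\star)w'=2\|v\|^2-\int w'y'^2d\mu,\qquad(P-P^\star)w'=2\langle v,y\rangle+\int w'y(y-2y')\,d\mu .$$
Since $\|w'\|_\infty\le C\|v\|$, we obtain
$$\|v\|\le(1-h)\|y\|+Cr_1(\|y\|+\|y'\|)+C(\hat\varepsilon+\xi).$$
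By Lemma 2 vi), $\|v\|\ge(1-o(1))\|y'\|$ as $r_1\to0$. Decreasing $r_1$ therefore gives
$$\|y'\|\le(\rho-\eta\bar h/2)\|y\|+C(\hat\varepsilon+\xi).$$
Square this, apply Young's inequality, and use $h>\bar h$. ∎

*Proof of Theorem 1.* The proof of Lemma 6 is deterministic. It applies to the population update with $\hat P=P^\star$ and $Z_t=0$. By (1) and (2), $\|y_t\|\le C\|y_0\|\le r_1$ for all $t$, provided $r$ is small. Iterate part i) or part ii), according to the value of $\lambda$, and use $0.7/0.3\le4$. ∎

*Proof of Theorem 3.* By Lemma 1, $\hat\varepsilon\le\|\hat P-P_{\rm data}\|_*+C\varepsilon$. Thus $\mathbb E\hat\varepsilon^2\le CB$, where $B=\varepsilon^2+1/n$.

Let $\tau$ be the first time with $\|y_t\|>r_1$. By (6), $\mathbb E_t\xi_t^2\le Ch_t/n$. Lemma 6 then gives
$$x_{t+1}\le\rho_t^2x_t+Ch_tB .$$
Here $x_t=\mathbb E[\|y_t\|^2;\tau>t]$ during the phase $h_t>\bar h$, and $x_t=\mathbb E[V_t;\tau>t]$ during the phase $h_t\le\bar h$. In the second phase we first use $V\ge0$ to replace the event $\{\tau>t+1\}$ by $\{\tau>t\}$, on which $Z_tw_t$ has conditional mean zero.

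Since $1-\rho_t^2\ge(1-\eta)h_t$, iteration gives
$$\mathbb E[\|y_T\|^2;\tau>T]\le4\Big(\prod_{t<T}\rho_t^2\Big)\mathbb E\|y_0\|^2+CB .$$
The factor $4$ covers the single change from $\|y\|^2$ to $V$ and back.

It remains to bound $\mathbb P(\tau\le T)$. By (2), if $r$ is small, $\|y_0\|\le r$ and $\tau\le T$, then $\mathrm{KL}(p^\star\|p_t)$ crosses $[r_1^2/2,r_1^2]$. Apply Lemma 5 with $q=p^\star$. For $\varepsilon\le r$ small, its hypothesis fails with probability at most $2e^{-cn}$. Hence
$$\mathbb P(\tau\le T)\le\mathbb P(\|y_0\|>r)+C(1+S_T)e^{-cn}.$$
Since $\|y_T\|^2\le2$, the first assertion follows.

If $\theta_0$ maximizes the real likelihood, apply Lemma 4 i) to the step $\theta^\star\to\theta_0$ with $\nu=\hat P$. This gives $\|y_0\|\le C\hat\varepsilon$. Markov's inequality and the triangle inequality yield the second assertion. ∎

*Proof of Theorem 4.* Take $V$ from Lemma 6. As just shown, $\mathbb EV_0\le C/n$. Now $\nu_t$ is the empirical measure of $m_t$ samples from $P_t$. Lemmas 4 ii) and 1 iii) give $\mathbb E_tV_{t+1}\le V_t+C/m_t$ at every point of $M$. Sum over $t$ and use $V_T\ge0.3\|y_T\|^2$. ∎

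## Appendix G. Proof of Proposition 2

**The model.** Let $\mathcal X=\{\pm1\}^2$, with $\mu$ and the data distribution uniform. For $(u,v)\in[-\frac12,\frac12]\times[0,1]$, put
$$p_{(u,v)}(x)=(1+ux_1)(1+f(u,v)x_2),\qquad f(u,v)=\sum_{k\ge2}\sum_{j=0}^3e^{-k}\,b_{k,j}(v)\sin(ku+j\pi/2).$$
The $b_{k,j}$ are smooth bumps with values in $[0,1]$ and disjoint supports in $(\frac1{k+1},\frac1k)$. Each equals $1$ on an interval and has $i$-th derivative $O_i(k^{2i})$. Thus $f$ is $C^\infty$ and $|f|\le e^{-2}$.

Fix a large $k$, and set
$$a=e^{-k},\qquad n=\lfloor k^{1/4}\rfloor,\qquad m=\lceil e^{2k}/k\rceil,\qquad\lambda^{(k)}=m/n,\qquad\sigma=m^{-1/2}\sim a\sqrt k .$$
Placing $v$ at the centre of one of the four intervals where some $b_{k,j}=1$ selects a *sheet*, on which $f$ equals $g(u)=a\sin(ku+j\pi/2)$. Start at $u_0=0$ on the sheet $j=0$, so that $p_0=p_{\rm data}$.

**The training rule.** Let $(\bar u,\bar z)$ be the pooled sample means. On the sheet $g$, the normalized objective is
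$$L(\bar u,u)+L(\bar z,g(u)),\qquad L(\bar x,x)=\tfrac{1+\bar x}2\log(1+x)+\tfrac{1-\bar x}2\log(1-x).$$
Let $u_g$ maximize it over $u$. This is a local maximizer on $\Theta$, because the objective is locally independent of $v$.

Propose a sheet with $\bar z\,g'(\bar u)\ge ka|\bar z|/\sqrt2$. One of the four always qualifies. Move to its maximizer if doing so does not decrease the objective. Otherwise, move to the maximizer on the current sheet. This rule satisfies Assumption 2.

**The drift.** Suppose that $|u_t|\le1/4$. Outside an event of probability $2e^{-cm}$, we have $|\bar u|\le1/3$. Each $u_g$ is then interior, and stationarity gives
$$u_g-\bar u=\frac{1-u_g^2}{1-g(u_g)^2}\,\big(\bar z-g(u_g)\big)\,g'(u_g).$$
So $|u_g-\bar u|\le2ka(|\bar z|+a)$ on every sheet, and $g'(u_g)=g'(\bar u)+o(ka)$. On the proposed sheet this yields
$$u_g-\bar u\ge\tfrac12ka|\bar z|-2ka^2 .$$
Evaluating the objective at $u=\bar u$ and using Pinsker's inequality shows that the proposal is accepted whenever
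$$\tfrac12(\bar u-u_t)^2\ge4a(|\bar z|+a).$$

Both $a$ and $h=n/(n+m)$ are $o(\sigma)$. Hence $(\bar u-u_t)/\sigma$ and $\bar z/\sigma$ have bounded second moments and are asymptotically centred normal, with variances $1-u_t^2$ and $1$. By the Berry–Esseen theorem, this holds uniformly over the current state and the real data.

The proposal is therefore accepted with probability tending to one. By Cauchy–Schwarz, rejection contributes only $o(\sigma)$ to $\mathbb E_t|\bar z|$, which is at least $c\sigma$. Since $\mathbb E_t[\bar u-u_t]\ge-2h$, we obtain, for large $k$,
$$\mathbb E_t[u_{t+1}-u_t]\ge c\,ka\sigma-2h\ge c'\sqrt k/m .$$

Let $\tau$ be the first time with $|u_t|>1/4$. Since $u_t\le1/2$, optional stopping gives $\mathbb E\tau\le Cm/\sqrt k=o(\lambda^{(k)})$. By Markov's inequality, $\tau\le\lambda^{(k)}$ with probability tending to one. At that time, $\mathcal L(p_\tau)\ge u_\tau^2/2>1/32$. ∎
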